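# Recovering Analytic Generators and Their Escape Times from Inside One Well

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with noise level $\varepsilon$ leaves a potential well after a time of order $e^{H/\varepsilon}$. We determine how long it must be watched, as $\varepsilon\to0$, to predict that time. Let the potential be a nondegenerate double well whose gradient extends holomorphically, with polynomial growth, to a complex tube of known half-width $w$. Let the trajectory start at the bottom of one well, at distance $\ell$ from the saddle. We prove a sharp threshold at

$$\log T=\frac{\log^2(1/\varepsilon)}{\log\coth(\pi\ell/4w)}.$$

Above it, samples at any fixed interval give the Kramers time with vanishing relative error, although the path stays in its well with high probability. Below it, every estimator fails on a comeagre set of nearby potentials, even with continuous observation. For non-reversible analytic systems with elliptic, state-dependent noise, observed near a stable equilibrium under a no-aliasing condition, we find the optimal exponent for extrapolating the generator. We also recover the mean exit times from any bounded smooth domain with $\log T=O(\log^2(1/\varepsilon))$. For merely smooth potentials, exponentially long records are necessary.

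## 1. Introduction

### 1.1 What Is to Be Learned and Why It Matters

Consider the Itô equation

$$dX_t=b(X_t)\,dt+\sqrt{2\varepsilon}\,a(X_t)^{1/2}\,dW_t,\qquad X_t\in\mathbb R^d,\tag{1}$$

with unknown drift $b$ and diffusion matrix $a$. A main reason to identify such a model is to compute the lifetime of a metastable state. That computation is most useful before the state has decayed.

Eshwar and Honnavar [1] recover $b$ and $a$ by a weak-form regression with state-dependent weights, and evaluate Kramers' formula on the fitted model. Their single-trajectory experiment on a double well becomes reliable at about six Kramers times. They leave open whether the Kramers time is what sets this length.

We take up the question in a harder form. No finite library is assumed to contain the model, and the target is the escape time itself.

### 1.2 The Waiting Problem in Rate Estimation

There are two obstacles. Before the first transition, typical observations lie within $O(\sqrt\varepsilon)$ of the equilibrium, whereas the saddle is a fixed distance away. In addition, a relative error $o(1)$ in the escape time requires an error $o(\varepsilon)$ in the barrier height.

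A rough count suggests the answer. A Taylor term of order $k$ has size about $\varepsilon^{k/2}$ on the data, and a record of length $T$ resolves effects of size $T^{-1/2}$. A record of length $\varepsilon^{-\nu}$ should therefore reveal about $\nu$ Taylor orders. Analytic continuation converts these into an error $\gamma^\nu$ at the saddle, for some $\gamma<1$. The requirement $\gamma^\nu\ll\varepsilon$ then makes $\log T$ proportional to $\log^2(1/\varepsilon)$. We prove that this count is exact.

### 1.3 The Results and What Sets Them Apart

**Theorem 1 (Informal).** *Suppose that (1) is elliptic and analytic in a tube of half-width $w$, starts within $O(\sqrt\varepsilon)$ of a stable equilibrium, and is sampled at a fixed interval without aliasing. Put $\gamma(\ell)=\tanh(\pi\ell/4w)$.*

1. *A record of length $\varepsilon^{-\nu}$, with $1\ll\nu\le\varepsilon^{-o(1)}$, determines the generator up to distance $\ell$ with minimax error $\gamma(\ell)^{(1+o(1))\nu}$.*
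2. *For a gradient double well with $a=I$ and saddle at distance $\ell$, the Kramers time becomes estimable at $\log T\sim\log^2(1/\varepsilon)/\log(1/\gamma(\ell))$.*
3. *In general, $\log T=O(\log^2(1/\varepsilon))$ suffices to estimate the mean exit times from any given bounded smooth domain with vanishing relative error.*

The threshold in part 2 depends on neither the barrier height nor the dimension.

Part 3 makes no assumption about the dynamics inside the domain, which may contain limit cycles or chaotic attractors that the trajectory never visits. It rests on a perturbation bound of independent interest, Theorem 4: mean exit times have a relative condition number that is polynomial in $1/\varepsilon$.

### 1.4 Relation to Existing Work

*Generator estimation.* Weak-form methods [1–3], martingale estimating functions [4] and low-frequency nonparametric inference [5, 6] work with a finite model family, or with a fixed process and a record tending to infinity. Here the model is nonparametric and the record is far shorter than the escape time. Step 1 of our algorithm uses state-dependent weights, as in [1, 4].

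*Learning without mixing.* For unstructured finite reversible chains, estimating the spectral gap takes at least a relaxation time, up to constants [7]. Jayakumar et al. [8] show that parametric discrete Gibbs models can nevertheless be learned from metastable samples.

*Statistical extrapolation.* The closest earlier result is the statistical Taylor theorem of Daskalakis et al. [9]. It extrapolates log-densities with derivative bounds $M^k$ from independent truncated samples. Its one-dimensional sample bound already has a product of two logarithms in the exponent. That bound is also exponential in the supremum of the log-density, which has order $1/\varepsilon$ here. The conditioning of analytic continuation is studied in [10, 11]. Conformal re-expansion of a Taylor series is classical, and its optimality is treated in [12].

*Exit times.* Sharp asymptotic formulas are known for reversible diffusions [15, 16] and, under structural assumptions, for non-reversible ones, for example [17]. Theorem 4 needs no such formula. It is a diffusion counterpart of the entrywise perturbation bounds for finite Markov chains [13, 14], with a different proof.

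To our knowledge, no earlier work determines the observation time needed for escape-time estimation in an analytic nonparametric class.

## 2. Background and Setup

### 2.1 The Generator and the Times It Encodes

The generator of (1) is $\mathcal L=b\cdot\nabla+\varepsilon\,a:\nabla^2$. The mean exit time $u$ from a bounded smooth domain $O$ solves

$$\mathcal Lu=-1\ \text{ in }O,\qquad u=0\ \text{ on }\partial O.\tag{2}$$

A *double well* is a smooth function $V$ with exactly three critical points, all nondegenerate: minima $x_*,y_*$ and a saddle $z_*$ of index one. At infinity we require $V/|x|\to\infty$, $|\nabla V|\to\infty$ and $|\nabla^2V|=o(|\nabla V|)$. The associated model is $b=-\nabla V$, $a=I$. Its Kramers time is

$$\tau_K(V)=\frac{2\pi}{|\lambda_-|}\sqrt{\frac{|\det\nabla^2V(z_*)|}{\det\nabla^2V(x_*)}}\;e^{H/\varepsilon},\qquad H=V(z_*)-V(x_*),\tag{3}$$

where $\lambda_-$ is the negative eigenvalue of $\nabla^2V(z_*)$.

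For each fixed double well with $V(y_*)<V(x_*)$, the mean time to go from $x_*$ to a small fixed ball around $y_*$ is $(1+o(1))\tau_K$ [15]. So is the inverse spectral gap [16].

### 2.2 Data and Scales

The data are $X_0,X_\Delta,\dots,X_{N\Delta}$, with $\Delta>0$ fixed and $N=\lfloor T/\Delta\rfloor$. The scale $\varepsilon$ is known, and all limits are taken as $\varepsilon\to0$. Write

$$\Lambda=\log(1/\varepsilon),\qquad \nu=\frac{\log T}{\Lambda},\qquad \gamma(\ell)=\tanh\frac{\pi\ell}{4w}.$$

The main regime is

$$\nu\to\infty,\qquad \log\nu=o(\Lambda).\tag{4}$$

It includes $T=\exp(\rho\Lambda^2)$ for every $\rho>0$.

## 3. Theoretical Framework

### 3.1 Standing Assumptions

Let $S_w=\{z\in\mathbb C^d:|\operatorname{Im}z|<w\}$, with $w$ known.

**A1. (Analyticity and ellipticity.)** The coefficients extend holomorphically to $S_w$, where $|b(z)|+|a(z)|\le M(1+|z|)^M$. On $\mathbb R^d$, $a$ is symmetric and $a\ge I/M$.

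**A2. (Start in a well.)** There is $x_*$ with $|x_*|\le M$ and $b(x_*)=0$. The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ of $A=Db(x_*)$ have negative real parts. The initial point is deterministic and $|X_0-x_*|\le M\sqrt\varepsilon$.

**A3. (No aliasing at the equilibrium.)** We have $\Delta|\operatorname{Im}\lambda_i|<\pi$ for all $i$. None of the numbers $k\cdot\lambda-\lambda_i$ and $k\cdot\lambda-\lambda_i-\lambda_j$, with $k\in\mathbb N_0^d$, is a nonzero integer multiple of $2\pi\mathrm i/\Delta$.

Assumption A3 holds for every $\Delta$ when the spectrum of $A$ is real, as for gradient or scalar systems. In general only finitely many of the listed numbers are purely imaginary, so A3 excludes only finitely many $\Delta$ below the Nyquist limit. Some condition of this kind is needed even for linear systems [18].

In regime (4), the observed path stays in any fixed neighbourhood of $x_*$ with probability tending to one (Lemma 1).

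### 3.2 Recovery of the Generator Away from the Data

Let $\mathfrak B$ be the Banach space of holomorphic functions $h$ on $S_w$ that are real on $\mathbb R^d$, satisfy $\nabla h(x_*)=0$, and have finite norm $\sup_{S_w}(|h|+|\nabla h|)$.

**Theorem 2 (Optimal extrapolation).** *Assume A1–A3 and (4).*

*(i) For all $\ell>0$ and $\delta\in(0,1)$, the estimator of Section 4 satisfies*

$$\sup_{|x-x_*|\le\ell}\big(|\hat b(x)-b(x)|+|\hat a(x)-a(x)|\big)\le\gamma(\ell)^{(1-\delta)\nu}$$

*with probability tending to one. This is uniform over models with the same $w,M$ and with $A$ in a compact set of matrices satisfying A2–A3.*

*(ii) Let $X_0=x_*$ and let $z\in\mathbb R^d$ satisfy $|z-x_*|=\ell>0$. There are $h_\varepsilon\to0$ in $\mathfrak B$ with $\nabla^2h_\varepsilon(x_*)=0$ and*

$$|\nabla h_\varepsilon(z)|=\gamma(\ell)^{(1+o(1))\nu},$$

*such that the laws of $(X_t)_{t\le T}$ under $(b,a)$ and $(b-\nabla h_\varepsilon,a)$ are $o(1)$ apart in total variation.*

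The perturbed models in (ii) satisfy A1–A3 with $M+1$ and the same $A$. Hence no estimator improves the exponent in (i).

### 3.3 The Threshold for the Kramers Time

For a double well satisfying A1, define

$$\rho_*(V)=\Big(\log\coth\frac{\pi|z_*-x_*|}{4w}\Big)^{-1}.$$

**Theorem 3 (Sharp threshold).** *Let $T=\exp(\rho\Lambda^2)$, let $\Delta>0$ be arbitrary, and fix an open ball $D\subset\mathbb R^d$.*

*(i) There is an estimator $\hat\tau$, based on the samples, such that $\hat\tau/\tau_K(V)\to1$ in probability for every double well that satisfies A1–A2, has its critical points in $D$, and has $\rho_*(V)<\rho$.*

*(ii) Let $V_0$ be a double well satisfying A1 with $\rho_*(V_0)>\rho$, and let $X_0=x_*$. Let $\mathfrak U$ be a sufficiently small open ball around $0$ in $\mathfrak B$. For any positive estimator $\hat\tau$ based on $(X_t)_{t\le T}$, the set of $h\in\mathfrak U$ for which*

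$$\log\hat\tau-\log\tau_K(V_0+h)=O_P(1)\quad\text{under }V_0+h$$

*is meagre.*

Thus, below the threshold, even estimation within a constant factor fails for a generic potential. Both parts concern fixed potentials. When $V(y_*)<V(x_*)$, they therefore also hold for the true mean transition time and for the inverse spectral gap.

### 3.4 Exit Times Without Reversibility

**Theorem 4 (Relative perturbation bound).** *Let $O\subset\mathbb R^d$ be a bounded smooth domain. Let $(b,a)$ and $(b',a')$ be bounded by $M$ in $C^1(\bar O)$, with $a,a'$ symmetric and at least $I/M$. For $\varepsilon\le\varepsilon_0(O)$, their mean exit times satisfy*

$$\sup_O\Big|\log\frac{u'}{u}\Big|\le C(O,M)\,\varepsilon^{-d}\big(\|b-b'\|_\infty+\|a-a'\|_\infty\big).$$

A direct resolvent estimate would have $\|u\|_\infty$, which can be exponentially large, in place of $\varepsilon^{-d}$.

**Theorem 5 (Recovery of mean exit times).** *Assume A1–A3. Let $O$ be any bounded smooth domain and put $\ell=\max_{\bar O}|x-x_*|$. Suppose that*

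$$T=\exp(\rho\Lambda^2),\qquad \rho>\frac{d}{\log\coth(\pi\ell/4w)}.$$

*Mollify $(\hat b,\hat a)$ at scale $\varepsilon^d/\Lambda$, and let $\hat u$ solve (2) with the resulting coefficients. Then $\sup_O|\hat u/u-1|\to0$ in probability.*

### 3.5 When the Kramers Time Is the Controlling Scale

**Proposition 1.** *Consider smooth double wells with a common minimum $x_*$, normalised by $V(x_*)=0$, and let $X_0=x_*$.*

*(i) Let $\mathcal V$ be a family of them that is compact in $C^\infty_{\rm loc}$, with no two members having the same Taylor series at $x_*$. For every $\eta>0$ there is $K$ such that a sampled record of length $\varepsilon^{-K}$ determines $H$ within $\eta$, with probability tending to one uniformly on $\mathcal V$.*

*(ii) If $\limsup\varepsilon\log T<H(V)$, then $z_*$ has a neighbourhood with the following property. For every smooth $h$ supported in it, the laws of $(X_t)_{t\le T}$ under $V$ and $V+h$ are $o(1)$ apart in total variation. Hence $H$ cannot be estimated consistently in a class that allows small bumps at the saddle.*

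By the Denjoy–Carleman theorem [19, §1.3], a Carleman class is either quasianalytic or contains bumps of arbitrarily small support. For such classes, quasianalyticity decides whether a fixed small error in $H$ costs polynomial or exponential time.

### 3.6 Observation Noise

**Corollary 1.** *Suppose each sample carries an independent additive $\mathcal N(0,\sigma^2I)$ error, with $\sigma$ fixed and known. For a corrected estimator, Theorem 2(i) holds with $\nu/3$ in place of $\nu$. Theorems 3(i) and 5 hold when their lower bounds on $\rho$ are tripled.*

The order $\log^2(1/\varepsilon)$ therefore survives measurement errors much larger than the whole observed motion.

## 4. Algorithm

Take the centre $x_0=X_0$ and set

$$q=\lceil\nu\rceil+1,\qquad \kappa=(\log\nu/\Lambda)^{1/2},\qquad n=\lfloor(1-\kappa)\nu\rfloor.$$

If any operation below is undefined, return an arbitrary default.

**Step 1: one weak-form regression.** Put $Y_k=(X_{k\Delta}-x_0)/\sqrt\varepsilon$. Let $v(y)$ list the monomials of degree at most $q$. For each entry $f$ of the pair $(y,yy^\top)$, solve

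$$\Gamma c_f=\frac1N\sum_{k<N}v(Y_k)f(Y_{k+1}),\qquad \Gamma=\frac1N\sum_{k<N}v(Y_k)v(Y_k)^\top.\tag{5}$$

Let $\mathcal P$ be the space of pairs consisting of a vector and a symmetric matrix of real polynomials of degree at most $q$. The polynomials $c_f\cdot v$ form an element $\hat m\in\mathcal P$.

**Step 2: remove the finite-step bias.** Let $\Pi_q$ denote Taylor truncation at degree $q$. For $\vartheta=(\beta,\alpha)\in\mathcal P$ and polynomials $p$ of degree at most $q$, define

$$G_\vartheta p=\Pi_q(\beta\cdot\nabla p+\alpha:\nabla^2p),\qquad \Phi(\vartheta)=e^{\Delta G_\vartheta}(y,yy^\top)\in\mathcal P.$$

The exponential acts entrywise. This is a Carleman truncation [20] of the generator.

For a matrix $B$, write $\vartheta_B=(By,0)$. Let $\hat B$ be the Jacobian at $0$ of the vector part of $\hat m$, and put $\hat A=\Delta^{-1}\operatorname{Log}\hat B$, using the principal logarithm. Starting at $\vartheta_{\hat A}$, iterate

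$$\mathcal T(\vartheta)=\vartheta+D\Phi(\vartheta_{\hat A})^{-1}\big(\hat m-\Phi(\vartheta)\big).\tag{6}$$

From the limit $(\hat\beta,\hat\alpha)$, form

$$\tilde b(x)=\sqrt\varepsilon\,\hat\beta\big((x-x_0)/\sqrt\varepsilon\big),\qquad \tilde a(x)=\hat\alpha\big((x-x_0)/\sqrt\varepsilon\big).$$

**Step 3: continue along rays.** For a real unit vector $e$, the map

$$\varphi_e(\zeta)=x_0+\tfrac{4w}{\pi}\operatorname{artanh}(\zeta)\,e$$

sends the unit disc into $S_w$, and $\varphi_e(\gamma(s))=x_0+se$. For $s\ge0$, define

$$\hat b(x_0+se)=\big[\Pi_n(\tilde b\circ\varphi_e)\big](\gamma(s)),$$

and define $\hat a$ in the same way. Both functions are continuous on $\mathbb R^d$.

## 5. Application: The Double-Well Langevin System

The benchmark of [1] is $V_0=x^4/4-x^2/2$, with $\varepsilon=\sigma_0^2/2$. Here $|z_*-x_*|=1$ and $\tau_K=\sqrt2\,\pi e^{1/(4\varepsilon)}$.

Suppose the observer knows only that the potential is a double well satisfying A1 with $w=1$. Near $V_0$, the threshold constant is then $\rho_*\approx2.37$. The required record is asymptotically shorter than every positive power of $\tau_K$.

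This example also tests Theorem 5. Take $x_*=-1$ and $O=(-2,r)$ with small $r>0$. Laplace's method gives $u(x_*)\sim\tau_K$ for $V_0$ and nearby potentials. Letting $r\downarrow0$ and applying Theorem 3(ii) shows that, for $d=1$, the numerator in Theorem 5 cannot be lowered.

## 6. Discussion and Future Directions

### 6.1 Limitations

The results are asymptotic in fixed dimension, and we make no numerical claim at the noise level $\varepsilon=1/8$ used in [1]. Analyticity is prior information that a record confined to one well cannot verify. A conservative value of $w$ may be used, at the price of a larger constant. The lower bounds assume a start at the equilibrium, since a transient from elsewhere can carry extra information.

### 6.2 Future Work

We do not know the sharp constant in Theorem 5 for $d>1$, or the sharp constant under observation noise. The intermediate regime $\log T=\varepsilon^{-s}$, $0<s<1$, also remains open.

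## 7. Conclusion

For analytic double wells, the Kramers time does not control the length of record needed to estimate it. The controlling scale is $\exp(\rho_*\log^2(1/\varepsilon))$, where $\rho_*$ depends only on the ratio of the saddle distance to the width of analyticity. Under A1–A3, the same order of $\log T$ suffices for the exit times of non-reversible systems. The Kramers scale returns when the model class allows bumps at the saddle.

## Appendix A. Theoretical Properties

**Provenance of the arguments.** Lyapunov localisation, the two-point method and the Baire argument are standard. We use the local Schauder and $W^{2,p}$ estimates and the Hopf barrier [22, Chapters 3, 6, 9]. We also use the following lower bound [21].

**(LB)** Consider a uniformly elliptic diffusion with bounded Lipschitz coefficients, killed on leaving a bounded domain. Its transition density at a fixed time is bounded below on compact subsets, by a positive constant depending only on the geometry, the time and the coefficient bounds.

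In this appendix, $C$ and $c$ are positive constants, independent of $\varepsilon$ and $q$, that may change from line to line. Vector and matrix norms of polynomials are sums over entries.

### A.1 Localisation

Fix a small $r_0>0$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(x_*,r_0)$ and supported in $B(x_*,2r_0)$. Let $X^\circ$ and $\mathcal L^\circ$ be the process and generator with coefficients

$$b^\circ=\chi b+(1-\chi)A(x-x_*),\qquad a^\circ=\chi a+(1-\chi)a(x_*).$$

The processes $X$ and $X^\circ$ agree until they leave $B(x_*,r_0)$.

**Lemma 1.** *For all $t\ge0$ and $k\ge1$,*

$$\mathbb E|X^\circ_t-x_*|^k\le(Ck\varepsilon)^{k/2}.\tag{7}$$

*The probability of leaving $B(x_*,r_0)$ before time $T$ is at most $C(1+T)e^{-c/\varepsilon}$.*

*Proof.* Let $S>0$ solve $A^\top S+SA=-I$, and put $Q=(x-x_*)^\top S(x-x_*)$. For small $r_0$ we have $b^\circ\cdot\nabla Q\le-|x-x_*|^2/2$ everywhere. For small $c_0$, the function $\Psi=e^{c_0Q/\varepsilon}$ therefore satisfies

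$$\mathcal L^\circ\Psi\le\big(C-c|x-x_*|^2/\varepsilon\big)\Psi\le C'-\Psi.$$

Since $\Psi(X_0)\le C$, we get $\sup_t\mathbb E\Psi(X_t^\circ)\le C$, which implies (7). At the minimum of $T$ and the exit time, the mean of $\Psi$ is at most $C(1+T)$. On the boundary of the ball, $\Psi\ge e^{c/\varepsilon}$. ∎

### A.2 Recovery of the Taylor Polynomials

**Proposition 2.** *Assume A1–A3. Let $\nu\ge1$ be fixed or satisfy (4), and put $q=\lceil\nu\rceil+1$. Let the record have length between $\varepsilon^{-\nu}$ and $e^{o(1/\varepsilon)}$. Let $x_0$ be deterministic with $|x_0-x_*|\le M\sqrt\varepsilon$, and let $b_q,a_q$ be the Taylor polynomials of order $q$ at $x_0$. Then*

$$\sup_{z\in\mathbb C^d,\ |z-x_0|\le\sqrt\varepsilon}\big(|\tilde b-b_q|+|\tilde a-a_q|\big)=O_P\big(q^{Cq}\varepsilon^{\nu/2}\big),$$

*uniformly as in Theorem 2(i). For fixed $\nu$, uniform $C^{q+1}$ bounds near $x_*$ can replace analyticity.*

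*Proof.* By Lemma 1 we may assume that the data come from $X^\circ$. For every constant $C$,

$$q^{Cq}\varepsilon^{\nu/2}\to0,\qquad q^C\sqrt\varepsilon\to0.\tag{8}$$

In the variable $y=(x-x_0)/\sqrt\varepsilon$, the generator has drift $\varepsilon^{-1/2}b(x_0+\sqrt\varepsilon y)$ and second-order coefficient $a(x_0+\sqrt\varepsilon y)$. Let $\vartheta^*=(\beta^*,\alpha^*)\in\mathcal P$ be their truncations.

*Step 1: norms.* On $\mathbb C^d$ put $|y|_S^2=\bar y^\top Sy/\|S\|_{\rm op}$, so that $c|y|\le|y|_S\le|y|$. For a polynomial $p$ with homogeneous parts $p_k$, define

$$\|p\|_R=\sum_k\sup_{|y|_S\le R}|p_k(y)|.$$

This norm is submultiplicative, and $\Pi_q$ does not increase it. For $R\ge1$ and $\deg p\le q$,

$$\|p\|_1\le\|p\|_R\le R^q\|p\|_1,\qquad \|\partial_ip_k\|_R\le\frac{Ck}{R}\|p_k\|_R,\qquad \|p_k\circ e^{tA}\|_R\le e^{-ckt}\|p_k\|_R.\tag{9}$$

The second bound is Cauchy's estimate on a disc of radius $R/k$. The third follows from $|e^{tA}y|_S\le e^{-ct}|y|_S$ for $t\ge0$.

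Give $\mathcal P$ the norm $[(\beta,\alpha)]=\|\beta\|_R/R+\|\alpha\|_R/R^2$. By (9),

$$\|G_\vartheta\|\le C\big(q\|\beta\|_R/R+q^2\|\alpha\|_R/R^2\big)\le Cq^2[\vartheta].\tag{10}$$

None of these constants depends on $R$.

*Step 2: the truncation error.* In this step take $R=r/\sqrt\varepsilon$, with $r$ small and fixed. Cauchy's estimates give $\|\beta^*\|_R\le C/\sqrt\varepsilon$ and $\|\alpha^*\|_R\le C$. Hence $G=G_{\vartheta^*}$ has norm at most $C(q+\varepsilon q^2)\le Cq$.

Let $f$ be an entry of $(y,yy^\top)$, and put $p_t=e^{tG}f$ for $0\le t\le\Delta$. Then $\|p_t\|_R\le C^q/\varepsilon$. As a polynomial in $x-x_0$, $p_t$ therefore has coefficients at most $C^q/\varepsilon$. Since $Gp_t$ is the Taylor polynomial of order $q$ of $\mathcal L^\circ p_t$ at $x_0$,

$$|\mathcal L^\circ p_t-Gp_t|(x)\le C^q\varepsilon^{-1}|x-x_0|^{q+1},\qquad x\in\mathbb R^d.$$

On a small fixed ball around $x_0$, this is Cauchy's remainder bound. Outside that ball, both terms are at most $C^q\varepsilon^{-1}(1+|x-x_0|)^q$.

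Apply Itô's formula to $p_{\Delta-t}(X^\circ_{k\Delta+t})$ and use (7). This gives

$$\big\|\mathbb E[f(Y_{k+1})\mid Y_k]-p_\Delta(Y_k)\big\|_{L^2}\le q^{Cq}\varepsilon^{(q-1)/2}\le q^{Cq}\varepsilon^{\nu/2}.\tag{11}$$

*Step 3: the regression.* The vector $v$ has at most $C^q$ entries, and $\|v(Y_k)\|_{L^4}\le q^{Cq}$ by (7). Expansion in Legendre polynomials on an inscribed cube gives

$$\int_{|y|\le1}(\xi\cdot v)^2\,dy\ge C^{-q}|\xi|^2.$$

The rescaled coefficients are bounded and Lipschitz on each fixed ball, uniformly in $\varepsilon$. By (LB), for each $K$,

$$\mathbb E[v(Y_k)v(Y_k)^\top\mid Y_{k-1}]\ge c_KC^{-q}\,\mathbf 1_{\{|Y_{k-1}|\le K\}}\,I.$$

By (7) and Markov's inequality, at least half of these indicators equal one with probability at least $1-C/K^2$. The average of the centred matrices is a martingale average of size $O_P(q^{Cq}N^{-1/2})$, which is negligible by (8). Thus $\|\Gamma^{-1}\|=O_P(C^q)$.

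The coefficient vector of $c_f\cdot v-p_\Delta$ is

$$\Gamma^{-1}\frac1N\sum_{k<N}v(Y_k)\big(f(Y_{k+1})-p_\Delta(Y_k)\big).$$

Split the last factor at its conditional mean. The martingale part of the average is $O_P(q^{Cq}N^{-1/2})$. The remainder is bounded by (11) and Cauchy–Schwarz. Consequently

$$\|\hat m-\Phi(\vartheta^*)\|_1=O_P(q^{Cq}\varepsilon^{\nu/2}).\tag{12}$$

*Step 4: the derivative of $\Phi$.* Let $R\ge1$ now be arbitrary. The semigroup generated by $G_{\vartheta_A}$ is $p\mapsto p\circ e^{tA}$, a contraction by (9). Duhamel's formula gives

$$D\Phi(\vartheta)\vartheta'=\int_0^\Delta e^{(\Delta-s)G_\vartheta}G_{\vartheta'}e^{sG_\vartheta}(y,yy^\top)\,ds.$$

Put $J=D\Phi(\vartheta_A)$. By (10), whenever $[\vartheta-\vartheta_A]\le q^{-2}$,

$$[\Phi(\vartheta)-\Phi(\vartheta_A)]\le Cq^2[\vartheta-\vartheta_A],\qquad \|D\Phi(\vartheta)-J\|\le Cq^4[\vartheta-\vartheta_A].\tag{13}$$

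The two components of $J(\beta,\alpha)$ are

$$\int_0^\Delta e^{sA}\beta(e^{(\Delta-s)A}y)\,ds,\qquad \int_0^\Delta e^{sA}\big\{2\alpha+\Pi_q(\beta y^\top+y\beta^\top)\big\}(e^{(\Delta-s)A}y)\,e^{sA^\top}ds.$$

So $J$ is block triangular, and its off-diagonal block has norm at most $C$.

The diagonal blocks preserve homogeneous degree. Up to a factor $2$, each equals

$$e^{\Delta E}\int_0^\Delta e^{tZ}dt,\qquad Z=(Ay)\cdot\nabla-E,$$

where $E\beta=A\beta$ or $E\alpha=A\alpha+\alpha A^\top$. The eigenvalues of $Z$ are among the numbers listed in A3. Hence the integral is invertible in every degree.

In degree $k$, (9) gives $\|Z\|\le C(k+1)$ and $\|e^{\Delta Z}\|\le Ce^{-ck}$. For $k\ge k_0$, the inverse of the integral is $Z(e^{\Delta Z}-I)^{-1}$ and has norm at most $Ck$. For $k<k_0$, it is bounded by continuity and compactness in $A$. Inverting the triangular matrix gives $\|J^{-1}\|\le Cq^2$.

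Together with (13), this provides $c_1>0$, independent of $R$, such that

$$\|J^{-1}D\Phi(\vartheta)-I\|\le\tfrac1{10}\qquad\text{whenever }[\vartheta-\vartheta_A]\le\eta:=c_1q^{-6}.\tag{14}$$

*Step 5: the iteration.* Choose $R=C_1q^8$. The constant term of $\beta^*$ is $O(1)$, and its linear part is $Ay$ up to a matrix error $O(\sqrt\varepsilon)$. Its part of degree $k\ge2$ has norm at most $(CR)^k\varepsilon^{(k-1)/2}$. Also $\|\alpha^*\|_R\le C$. By (8), for small $\varepsilon$,

$$[\vartheta^*-\vartheta_A]\le C(R^{-1}+R\sqrt\varepsilon)\le 2C/R.$$

By (9) and (12),

$$[\hat m-\Phi(\vartheta^*)]=O_P(q^{Cq}\varepsilon^{\nu/2})=o_P(q^{-2}\eta).$$

The vector part of $\Phi(\vartheta_A)$ is $e^{\Delta A}y$. Hence (13) gives $|\hat B-e^{\Delta A}|\le Cq^2/R+o_P(\eta)$. By A3, the principal logarithm is Lipschitz near $e^{\Delta A}$ and sends it to $\Delta A$. For $C_1$ large, both $\vartheta^*$ and $\vartheta_{\hat A}$ therefore lie within $\eta/4$ of $\vartheta_A$ with probability tending to one.

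On that event, the closed ball of radius $\eta/2$ around $\vartheta^*$ contains $\vartheta_{\hat A}$. By (14), the map (6) has derivative of norm at most $\frac{10}9\cdot\frac15<\frac12$ on this ball. Moreover,

$$[\mathcal T(\vartheta^*)-\vartheta^*]\le Cq^2[\hat m-\Phi(\vartheta^*)]=o_P(\eta).$$

With probability tending to one, $\mathcal T$ is thus a contraction of the ball into itself. The iteration converges to a point within $2[\mathcal T(\vartheta^*)-\vartheta^*]$ of $\vartheta^*$. Since $\|\cdot\|_1\le R^2[\,\cdot\,]$, and $\|\cdot\|_1$ dominates the supremum over the complex unit ball, the stated bound follows.

Analyticity was used only to bound Taylor coefficients of order at most $q$ and the remainder in Step 2. For fixed $q$, bounds in $C^{q+1}$ suffice for both. ∎

### A.3 Proof of Theorem 2

By (4), $\kappa\to0$ and $\kappa\Lambda/\log\nu\to\infty$. For all constants $C$ and $K$, therefore,

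$$\nu^{C\nu}\varepsilon^{\kappa\nu/2}=o(e^{-K\nu}).\tag{15}$$

*Part (i).* The maps $b\circ\varphi_e$ and $b_q\circ\varphi_e$ have the same Taylor coefficients through order $n$. For $|\zeta|\le c\sqrt\varepsilon$ we have $|\varphi_e(\zeta)-x_0|\le\sqrt\varepsilon$. Proposition 2 and Cauchy's estimate give, simultaneously for all $e$,

$$\sup_{|\zeta|\le1}\big|\Pi_n(\tilde b\circ\varphi_e)-\Pi_n(b\circ\varphi_e)\big|\le(n+1)(c\sqrt\varepsilon)^{-n}\,O_P(q^{Cq}\varepsilon^{\nu/2}).$$

By (15), this is $o_P(e^{-K\nu})$ for every $K$.

Since $|1\pm re^{\mathrm it}|\ge|\sin t|$, assumption A1 gives

$$|b(\varphi_e(re^{\mathrm it}))|\le C\big(1+\big|\log|\sin t|\big|\big)^M,\qquad 0<r<1.$$

The right side is integrable in $t$, so all Taylor coefficients of $b\circ\varphi_e$ are bounded by one constant. The tail of the series at $\gamma(s)$ is at most $C\gamma(s)^{n+1}/(1-\gamma(s))$.

Points within $\ell$ of $x_*$ have $s\le\ell+M\sqrt\varepsilon$, and $n\sim\nu$. This proves the bound for $\hat b$. The proof for $\hat a$ is identical.

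*Part (ii).* Put $e=(z-x_*)/\ell$ and

$$F(x)=\tanh\frac{\pi\,e\cdot(x-x_*)}{4w},\qquad m=\lceil(1+\kappa)\nu\rceil+2,\qquad h_\varepsilon=\frac{F^m}{m^2}.\tag{16}$$

On $S_w$ we have $|F|<1$ and $|\nabla F|\le\pi/(2w)$. Thus $h_\varepsilon\to0$ in $\mathfrak B$, and $h_\varepsilon$ vanishes to order $m$ at $x_*$. Since $F(z)=\gamma(\ell)$, the gradient at $z$ has the claimed size.

On $\mathbb R^d$, $|\nabla h_\varepsilon|\le C^m|x-x_*|^{m-1}$. Compare the localised models $(b^\circ,a^\circ)$ and $(b^\circ-\chi\nabla h_\varepsilon,a^\circ)$. By Girsanov's theorem, (7) and (15), the relative entropy of the first path law with respect to the second is at most

$$\frac{CT}{\varepsilon}(Cm\varepsilon)^{m-1}\le(Cm)^m\varepsilon^{\kappa\nu}\to0.$$

By Pinsker's inequality, these laws are $o(1)$ apart in total variation. Exit from $B(x_*,r_0)$ has probability $o(1)$ under the first, and hence under the second. Until that exit, they coincide with the two original models. ∎

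### A.4 Proof of Theorem 3

Here $\nu=\rho\Lambda$, and A3 holds because $A$ is symmetric.

*Part (i).* Define the estimator as follows.

- Let $\hat Q(x)$ be the symmetrised matrix of difference quotients of $-\hat b$ at $x$, with step $1/\Lambda$.
- Let $\hat z$ minimise $|\hat b|$ over $\{x\in\bar D:\det\hat Q(x)\le0\}$.
- Let $\hat x$ minimise $|\hat b|$ over $\bar B(x_0,\varepsilon^{1/4})$.
- Let $\hat H=-\int_{[\hat x,\hat z]}\hat b\cdot dx$, integrated along the segment.

Insert $\hat H$, $\hat Q(\hat x)$ and $\hat Q(\hat z)$ into (3) to obtain $\hat\tau$.

Choose $\ell>|z_*-x_*|$ with $\rho\log(1/\gamma(\ell))>1$. By Theorem 2(i), there is $\delta>0$ such that, with probability tending to one, $|\hat b-b|\le\varepsilon^{1+\delta}$ on $B(x_*,\ell)$ and $|\hat b-b|\le\varepsilon^\delta$ on a neighbourhood of $\bar D$. Work on this event.

Then $\hat Q\to\nabla^2V$ uniformly on $\bar D$. The point $z_*$ is admissible in the definition of $\hat z$, so $|\hat b(\hat z)|\le\varepsilon^{1+\delta}$. Every limit point of $\hat z$ is therefore a critical point with nonpositive Hessian determinant, and so $\hat z\to z_*$.

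It follows that $\hat z\in B(x_*,\ell)$ and $|b(\hat z)|\le2\varepsilon^{1+\delta}$. Nondegeneracy gives $|\hat z-z_*|\le C\varepsilon^{1+\delta}$. Likewise $|\hat x-x_*|\le C\varepsilon^{1+\delta}$. Hence $\hat H-H=O(\varepsilon^{1+\delta})$, the estimated prefactor converges, and $\hat\tau/\tau_K\to1$.

*Part (ii).* By Cauchy's estimates, the norm of $\mathfrak B$ controls each derivative uniformly on $\mathbb R^d$. For $\mathfrak U$ small, every $V_0+h$ with $h\in\mathfrak U$ is thus a double well with minimum $x_*$ and $\rho_*(V_0+h)>\rho$. Its saddle and Kramers time depend continuously on $h$. For fixed $\varepsilon$, Girsanov's theorem shows that its path law $P_h$ is continuous in total variation.

Consequently the sets

$$\mathfrak U_j=\Big\{h\in\mathfrak U:\ P_h\big(|\log\hat\tau-\log\tau_K(V_0+h)|\le j\big)\ge\tfrac23\ \text{ for all }\varepsilon\le1/j\Big\},\qquad j\in\mathbb N,$$

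are closed in $\mathfrak U$. Their union contains the set in the theorem. It remains to show that each has empty interior.

Suppose $h$ is interior to $\mathfrak U_j$, and put $V=V_0+h$. Construct $h_\varepsilon$ by (16), with $z=z_*(V)$. Then $h+h_\varepsilon\in\mathfrak U_j$ for small $\varepsilon$.

Let $z_s$ be the saddle of $V+sh_\varepsilon$. It converges to $z_*(V)$ uniformly in $s\in[0,1]$. Since $z_s$ is a critical point and $h_\varepsilon(x_*)=0$,

$$H(V+h_\varepsilon)-H(V)=\int_0^1h_\varepsilon(z_s)\,ds=\varepsilon^{\rho/\rho_*(V)+o(1)}\gg\varepsilon.$$

The ratio of the two prefactors tends to one. Hence $\log\tau_K(V+h_\varepsilon)-\log\tau_K(V)\to\infty$.

The events in the definition of $\mathfrak U_j$ for $h$ and for $h+h_\varepsilon$ are therefore eventually disjoint. By Theorem 2(ii), each has $P_h$-probability at least $\frac23-o(1)$. This is a contradiction. ∎

### A.5 Proof of Theorem 5

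By Theorem 2(i), for some $\delta>0$ the coefficient error on a neighbourhood of $\bar O$ is at most $\varepsilon^{d+\delta}$, with probability tending to one. After mollification, the error is at most $\varepsilon^{d+\delta}+C\varepsilon^d/\Lambda=o(\varepsilon^d)$, and the gradients are at most $C+C\varepsilon^\delta\Lambda$. The mollified pair is thus uniformly elliptic and bounded in $C^1(\bar O)$. Apply Theorem 4, proved in Appendix B. ∎

### A.6 Proof of Proposition 1

*Part (i).* The barrier is continuous on $\mathcal V$, because each saddle is unique and nondegenerate. There exist $k$ and $\delta>0$ such that two members whose derivatives at $x_*$ agree within $\delta$ through order $k+1$ have barriers within $\eta$. Otherwise compactness would produce two members with the same Taylor series and different barriers.

Apply Proposition 2 with $\nu=k+1$. By Cauchy's estimate for the polynomial $\tilde b-b_q$, all derivatives of $b$ at $x_*$ through order $k$ are estimated with error $O_P(\sqrt\varepsilon)$, uniformly on $\mathcal V$. Report the barrier of a member of $\mathcal V$ whose derivatives are closest to these estimates.

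*Part (ii).* Choose $E>0$ with $\limsup\varepsilon\log T<E<H$. Let $W$ be the component of $\{V<E\}$ containing $x_*$. By the mountain-pass theorem, $x_*$ is the only critical point in $\bar W$. The drift points strictly inward on $\partial W$.

The exit time from such a domain satisfies $\varepsilon\log\tau_W\to E$ in probability [23, Chapter 4, Theorem 4.2]. With probability tending to one, a change of $V$ outside $\bar W$ therefore leaves the observed path unchanged.

Finally, if $h(z_*)\ne0$, then $\frac{d}{ds}H(V+sh)\big|_{s=0}=h(z_*)\neq0$. A small multiple of $h$ thus changes the barrier. ∎

### A.7 Proof of Corollary 1

Put $\nu'=(\nu-4)/3$, and compute $q,\kappa,n$ from $\nu'$. Let $x_0$ be the mean of the first half of the noisy observations. By Lemma 1, both $x_0$ and the state at the start of the second half are within $O_P(\sqrt\varepsilon)$ of $x_*$. Conditioning on them and enlarging $M$, we may use the second half in the setting of Proposition 2, outside an event of arbitrarily small probability.

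Every entry of (5) is an average of a monomial $p(Y_k,Y_{k+1})$ of degree at most $2q$. Replace that monomial by

$$p^\flat(\xi)=\mathbb E\,p\big(\xi+\mathrm i\sigma\varepsilon^{-1/2}\mathcal Z\big),\qquad \mathcal Z\sim\mathcal N(0,I_{2d}),$$

evaluated at the noisy rescaled pair. This is the usual Hermite deconvolution. Its conditional mean given the clean path is exactly $p(Y_k,Y_{k+1})$, and its second moment is at most $q^{Cq}\varepsilon^{-2q}$.

Given the clean path, terms whose indices differ by at least two are independent. Since $q\le\nu'+2$, the corrected and clean systems differ by

$$O_P\big(q^{Cq}\varepsilon^{-q+\nu/2}\big)=O_P\big(q^{Cq}\varepsilon^{\nu'/2}\big).$$

The clean system has $\|\Gamma^{-1}\|=O_P(C^q)$ and solution of size $O_P(q^{Cq})$. Hence (12) holds with $\nu'$ for the corrected solution. All later steps use the data only through $\hat m$ and $x_0$, and $\nu'\sim\nu/3$. ∎

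## Appendix B. Exit-Time Perturbation: Full Analysis

This appendix proves Theorem 4. Constants depend only on $O$ and $M$.

### B.1 Rescaling

Set $x=\varepsilon\xi$, and measure time in units of $\varepsilon$. The generator becomes

$$L=a(\varepsilon\xi):\nabla^2+b(\varepsilon\xi)\cdot\nabla\qquad\text{on }\Omega=O/\varepsilon.$$

Its coefficients are uniformly elliptic and uniformly bounded in $C^1$. For small $\varepsilon$, the boundary is $C^3$-close to a hyperplane in every ball of radius $20$ centred on it.

The function $U(\xi)=u(\varepsilon\xi)/\varepsilon$ solves $LU=-1$, vanishes on $\partial\Omega$, and belongs to $C^{2,1/2}(\bar\Omega)$. Let $\mu_\xi$ be the expected occupation measure of the killed process started at $\xi$. Its total mass is $U(\xi)$.

For $y\in\bar\Omega$, write

$$B_r(y)=\Omega\cap B(y,r),\qquad g(y)=\sup_{B_1(y)}|\nabla U|.$$

The local Schauder estimate gives

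$$\sup_{B_2(y)}|\nabla^2U|\le C\Big(1+\sup_{B_3(y)}|\nabla U|\Big).\tag{17}$$

Indeed, apply it to $U-U(y)$ if $B(y,3)\subset\Omega$, and to $U$ otherwise. In either case the function is bounded on $B_3(y)$ by $6\sup_{B_3(y)}|\nabla U|$.

### B.2 Occupation Times and Gradients

Both $\mu_\xi$ and $|\nabla U|$ can be exponentially large. The next three lemmas show that their local product is at most a constant times $U(\xi)$.

**Lemma 2.** *If $y,y'\in\bar\Omega$, $|y-y'|\le3$ and $0<r\le1$, then $\mu_\xi(B_1(y))\le C_r\,\mu_\xi(B_r(y'))$ for every $\xi\in\Omega$.*

*Proof.* Denote the two occupation times by $v_1(\xi)$ and $v_2(\xi)$.

Suppose first that $\operatorname{dist}(y,\partial\Omega)>6$. By (LB), from any point of $B_1(y)$ the killed process is in $B_r(y')$ one time unit later with probability at least $c_r$. The Markov property and integration over time give $v_2\ge c_rv_1$.

Suppose instead that $\operatorname{dist}(y,\partial\Omega)\le6$. From any point of $B_1(y)$, the process is killed within one time unit with probability at least $c$. This follows from (LB) after extending the coefficients across the boundary. With $\tau$ the killing time,

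$$c\,v_1(\xi)\le\mathbb E_\xi\int_0^\infty\mathbf 1_{\{t<\tau\le t+1\}}\,dt\le1.$$

Since $Lv_1=-\mathbf 1_{B_1(y)}$ with zero boundary values, the local $W^{2,p}$ estimate with $p>d$ bounds $\nabla v_1$. Thus $v_1\le C\operatorname{dist}(\cdot,\partial\Omega)$.

By (LB), $v_2\ge c_r$ at points of $B_3(y)$ at distance at least $1/2$ from $\partial\Omega$. Also $v_2\ge0$ and $Lv_2\le0$. The Hopf barrier in interior tangent balls of radius one then gives $v_2\ge c_r\operatorname{dist}(\cdot,\partial\Omega)$ on $\overline{B_1(y)}$.

So $v_1\le C_rv_2$ on $\overline{B_1(y)}$. The strong Markov property at the first entrance to this set extends the inequality to all starting points. ∎

**Lemma 3.** *For every interval $I\subset[0,\infty)$ of finite positive length,*

$$\int\mathbf 1_I(U)\,|\nabla U|^2\,d\mu_\xi\le C|I|\,U(\xi).$$

*Proof.* This is a local-time bound for the positive supermartingale obtained by evaluating $U$ along the process. Choose a concave $\phi\in C^2([0,\infty))$ with $\phi(0)=0$, $0\le\phi'\le2|I|$ and $\phi''\le-\mathbf 1_I$. Then

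$$-L\phi(U)=\phi'(U)-\phi''(U)\,\nabla U^\top a\nabla U\ge M^{-1}\mathbf 1_I(U)|\nabla U|^2.$$

By Dynkin's formula, the $\mu_\xi$-integral of the left side is $\phi(U(\xi))\le2|I|U(\xi)$. ∎

**Lemma 4.** *For all $\xi\in\Omega$ and $y\in\bar\Omega$, $\ \mu_\xi(B_1(y))\,g(y)\le CU(\xi)$.*

*Proof.* Fix $\xi$, and let $\Sigma<\infty$ be the supremum of the left side over $y$. We may assume $\Sigma>0$. Choose $y$ at which the value is at least $\Sigma/2$. If $g(y)\le1$, then $\Sigma\le2U(\xi)$ and we are done. Assume $g(y)>1$.

For $y'\in\bar\Omega$ with $|y'-y|\le3$, Lemma 2 gives

$$g(y')\le\frac{\Sigma}{\mu_\xi(B_1(y'))}\le\frac{C\Sigma}{\mu_\xi(B_1(y))}\le2Cg(y).$$

Together with (17), this bounds both $|\nabla U|$ and $|\nabla^2U|$ by $Cg(y)$ on $B_2(y)$.

Choose $y'\in\overline{B_1(y)}$ with $|\nabla U(y')|=g(y)$. For a fixed small $r$, we have $|\nabla U|\ge g(y)/2$ on $B_r(y')$. The values of $U$ on that set lie in an interval of length $Cg(y)$. Lemma 3 gives

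$$g(y)^2\,\mu_\xi(B_r(y'))\le Cg(y)\,U(\xi).$$

Divide by $g(y)$ and apply Lemma 2 again. This yields $\Sigma\le CU(\xi)$. ∎

### B.3 Proof of Theorem 4

By (17) and Lemmas 2 and 4,

$$\int_{B_1(y)}\big(|\nabla U|+|\nabla^2U|\big)\,d\mu_\xi\le C\mu_\xi(B_1(y))\Big(1+\sup_{|y'-y|\le3}g(y')\Big)\le CU(\xi).$$

The domain $\Omega$ is covered by $C\varepsilon^{-d}$ such sets. Hence

$$\int_\Omega\big(|\nabla U|+|\nabla^2U|\big)\,d\mu_\xi\le C\varepsilon^{-d}\,U(\xi).\tag{18}$$

Let $L'$ be the rescaled generator of $(b',a')$, and put $L_s=(1-s)L+sL'$. All these operators satisfy the same bounds, so (18) holds for their exit times $U_s$ and occupation measures $\mu^s_\xi$.

Each $L_s$ is an isomorphism from the functions in $C^{2,1/2}(\bar\Omega)$ with zero boundary values onto $C^{0,1/2}(\bar\Omega)$. Thus $U_s$ is differentiable in $s$, with $L_s\partial_sU_s=-(L'-L)U_s$. By (18),

$$|\partial_sU_s(\xi)|=\Big|\int(L'-L)U_s\,d\mu_\xi^s\Big|\le C\varepsilon^{-d}\big(\|b-b'\|_\infty+\|a-a'\|_\infty\big)\,U_s(\xi).$$

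Divide by $U_s(\xi)$ and integrate over $s\in[0,1]$. ∎
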